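# Short Proofs of Training-Time Bounds for Frank-Wolfe Mixing Matrix Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Nguyen, and He state a bound on the total training time of decentralized learning under their Frank-Wolfe Mixing Matrix Design (FMMD) algorithm. Their proof applies a theorem for smooth objectives to a nonsmooth one, and the spectral estimate it derives is false. We show that after one change to the algorithm, namely searching only the links of a star, their bound follows from a three-step elementary argument, with the original constants and over the entire original range of parameters. We also recover the bound within a factor of two for their reweighted variant, under a specified tie-breaking rule. For unmodified FMMD we fall short of the full statement. With $m$ agents and $T$ iterations, we prove it within a factor of $O(m\log(T/m))$, and exactly once $T$ exceeds a threshold of order $m^3\log m$.

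**Index Terms:** Decentralized federated learning, mixing matrix design, Frank-Wolfe method, algebraic connectivity.

## I. Introduction

In decentralized federated learning, a mixing matrix determines which agents exchange models. Activating more links can reduce the number of training rounds, but on a bandwidth-limited network it also lengthens each round. The FMMD algorithm of Sun, Nguyen, and He [1] manages this tradeoff by activating at most one link per Frank-Wolfe iteration. Their main result [1, Theorem III.5] bounds the resulting training time by a quantity that is quadratic in the number of agents for a suitable number of iterations.

We look for a simpler route to that bound. The proof in [1], which is the only one we know, cannot simply be shortened, because its central estimate fails (Section III-A). We therefore analyze the iteration directly. On a star, each iteration adds weight to a currently lightest link. The weights stay balanced, and the bound follows.

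### A. Related Work

**Frank-Wolfe methods.** The algorithm, the cost model, and the idea of bounding the round time by counting links all come from [1]. Its analysis uses the convergence theorem of Jaggi [2]. Without smoothness the Frank-Wolfe method can fail [3], and recent guarantees for eigenvalue objectives smooth the objective first [4]. Our proofs use no Frank-Wolfe convergence theorem.

**Algebraic connectivity.** FMMD turns out to be a weighted form of the greedy rule of Ghosh and Boyd [5], which joins the nodes farthest apart in a Fiedler vector. Yalamanchili and Bhaskara [6] note that this heuristic lacks approximation guarantees, and obtain guarantees by other methods. Comparison with a uniformly weighted star is a standard device, also used in [6]. The weight in our Theorem III.5 is the best constant edge weight of Xiao and Boyd [7].

**Other tools.** Our balancing step is Graham's list-scheduling argument [8]. Our analysis of unmodified FMMD adapts the determinant potential familiar from linear bandits [9].

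### B. Summary of Contributions

1. We show that the spectral estimate in the proof of [1, Theorem III.5] is false.
2. We give a short, self-contained proof of the claimed training-time bound, in a stronger form, for FMMD restricted to a star.
3. With all links searched, we prove the bound within a factor of two after reweighting under a specified tie-breaking rule, and a weaker bound for FMMD itself.

**Roadmap.** Section II states the model and the claim of [1]. Section III gives our results, Section IV examines their tightness, and Section V says what remains open. **Appendix A contains every proof.**

## II. Problem Formulation

### A. Notations

There are $m\ge4$ agents, and $n:=m-1$. Let $J:=\frac1m\mathbf 1\mathbf 1^\top$ and $b_{ij}:=e_i-e_j$. For matrices, $\|\cdot\|$ is the spectral norm.

Link weights $w_{ij}\ge0$ define a Laplacian $L=\sum_{i<j}w_{ij}b_{ij}b_{ij}^\top$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_m$. A *Fiedler vector* is a unit vector $v\perp\mathbf 1$ that minimizes $v^\top Lv$. Equivalently, it is a unit vector $v\perp\mathbf 1$ with $Lv=\lambda_2v$.

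### B. Network Model

We use the model of [1], under the hypotheses of its main theorem. Each pair of agents is joined by an overlay link, realized by one underlay path that is used in both directions. Capacities apply separately to each direction, and $C_{\min}$ is the smallest capacity on any of these paths. Propagation delays are zero, and every model has size $\kappa$.

A mixing matrix is a symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$. It activates the set $E_a(W)$ of links $(i,j)$ with $W_{ij}\ne0$. In one round, each agent multicasts its model to its activated neighbors, at a single rate along a directed tree of overlay links. The round time $\tau(W)$ is the least completion time over all trees and rates that respect the capacities.

### C. Design Objective

Let $\rho(W):=\|W-J\|$. The total training time in [1] is $\tau(W)K(\rho(W))$, where

$$K(\rho)=A_0+\frac{A_1}{\sqrt{1-\rho^2}}+\frac{A_2}{1-\rho^2},\qquad 0\le\rho<1. \tag{1}$$

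This is [1, Eq. (13)] with its hidden constant fixed at an arbitrary $c>0$. In the notation used there, with $\Delta:=l\,(F(\bar x^{(1)})-F_{\inf})$,

$$A_0=\frac{c\Delta\hat\sigma^2}{m\epsilon^2},\qquad A_1=\frac{c\Delta\hat\sigma}{\epsilon^{3/2}},\qquad A_2=c\Delta\left(\frac{\hat\zeta\sqrt{M_1+1}}{\epsilon^{3/2}}+\frac{\sqrt{(M_1+1)(M_2+1)}}{\epsilon}\right).$$

These coefficients are nonnegative, and we assume $\Delta>0$. In asymptotic statements, $m$ grows while the learning parameters stay fixed.

### D. The Algorithm and Its Claimed Guarantee

The *atoms* of FMMD are $I$ and the swapping matrices $S^{(i,j)}=I-b_{ij}b_{ij}^\top$. Let $\mathcal P$ be their convex hull.

> **Algorithm 1 (FMMD [1]).** Set $W^{(0)}=I$. For $k=0,\dots,T-1$:
>
> 1. Take a top singular pair $u,v$ of $W^{(k)}-J$.
> 2. Select an atom $S$ minimizing $\langle S,uv^\top\rangle$.
> 3. Set $W^{(k+1)}=\frac{k}{k+2}W^{(k)}+\frac{2}{k+2}S$.

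At $k=1$, both $+1$ and $-1$ are eigenvalues of $W^{(k)}-J$, and we take $u=v$ in the eigenspace of $+1$. All other ties are arbitrary unless stated otherwise.

**Claim** ([1, Theorem III.5]). *If $T>\frac{16}3m-2$, then the output $W=W^{(T)}$ satisfies*

$$\tau(W)K(\rho(W))\le B_T:=\frac{\kappa T}{C_{\min}}K(\bar\rho),\qquad \bar\rho:=\frac{m-3}{m}+\frac{16}{T+2}. \tag{2}$$

*For $T_0:=\lceil\frac{32}5m-2\rceil$, this bound has order*

$$B_{T_0}=O\!\left(\kappa A_2m^2/C_{\min}\right). \tag{3}$$

## III. Proposed Solution

### A. The Gap in the Existing Proof

The proof in [1] takes the minimum of $\rho$ over $\mathcal P$ to be $(m-3)/m$ and bounds the curvature constant of [2] by $8$. It then deduces that $\rho(W^{(T)})\le\bar\rho$. All three assertions fail.

**Proposition III.1.** *The minimum of $\rho$ over $\mathcal P$ is $\frac{m-3}{m-1}$, and the curvature constant of $\rho$ on $\mathcal P$ is infinite. If $T+2>\frac{16m(m-1)}{m-3}$, then every $W\in\mathcal P$ has $\rho(W)>\bar\rho$.*

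*Remark:* For ten agents, the spectral estimate fails for every $T\ge204$. This does not by itself refute (2), since a shorter round can compensate for a larger $\rho$. Our proof uses exactly this compensation.

### B. Reduction to Link Weights

The first lemma lets us trade links against the spectral gap $1-\rho$.

**Lemma III.2.**

*(a) Every mixing matrix satisfies $\tau(W)\le\kappa|E_a(W)|/C_{\min}$.*

*(b) If $\rho,\rho'\in[0,1)$, $\theta\ge1$, and $1-\rho'\le\theta(1-\rho)$, then $K(\rho)\le\theta K(\rho')$.*

The second restates the algorithm in terms of graphs. It holds whenever the allowed swaps are those of a connected graph on the agents.

**Lemma III.3.** *Algorithm 1 is equivalent to the following process. Start from $L_0=0$. In iteration $t=1,\dots,T$, take a Fiedler vector $v$ of $L_{t-1}$, and obtain $L_t$ by adding weight $t$ to an allowed link that maximizes $(v_i-v_j)^2$. The iterates satisfy*

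$$W^{(t)}=I-\frac{2L_t}{t(t+1)},\qquad 1-\rho(W^{(t)})=\frac{2\lambda_2(L_t)}{t(t+1)}. \tag{4}$$

### C. Performance Guarantee on a Star

Let **FMMD-S** be Algorithm 1 with step 2 limited to the atoms $I,S^{(1,m)},\dots,S^{(n,m)}$. The objective, initialization, gradient, and step sizes are unchanged.

**Theorem III.4.** *For all $m\ge4$ and $T\ge5(m-1)$, the output $W$ of FMMD-S satisfies*

$$\tau(W)K(\rho(W))\le\frac{5(m-1)\kappa}{C_{\min}}\,K\!\left(\frac{m-3}{m}\right). \tag{5}$$

*In particular, FMMD-S satisfies (2) for every $T>\frac{16}3m-2$, and (3) holds.*

*Remark:* The right side of (5) does not grow with $T$. A star does concentrate traffic at one agent, which may be undesirable in practice, but the bound (2) does not measure this.

### D. Performance Guarantees with All Links Searched

The variant **FMMD-W** of [1] first runs Algorithm 1 with all atoms. It then minimizes $\rho$ over the mixing matrices that activate only selected links.

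**Theorem III.5.** *The ties in Algorithm 1 can be resolved so that iteration $t$ selects $(t,m)$ for $t=1,\dots,m-1$. With this rule and $T>\frac{16}3m-2$, the output $W$ of FMMD-W satisfies*

$$\tau(W)K(\rho(W))\le\tfrac{15}{8}B_T.$$

*It satisfies (2) exactly if also $T+2\le\frac{16m(m+1)}{m+3}$, a range that includes $T_0$.*

For FMMD itself, our best result is the following.

**Theorem III.6.** *For all $m\ge4$ and $T\ge5n$, the output $W$ of unmodified FMMD satisfies*

$$1-\rho(W)\ge\frac{1}{6mn\ln(T/n)}. \tag{6}$$

*Hence, for $T>\frac{16}3m-2$, its training time is at most $18n\ln(T/n)\,B_T$. It satisfies (2) exactly if also $T\ge9mn^2\ln(T/n)$.*

## IV. Performance Evaluation

We assess these guarantees analytically, on a network with one shared bottleneck.

**Proposition IV.1.** *For each $m\ge4$ there is an underlay on which every $W\in\mathcal P$ with $\rho(W)<1$ satisfies*

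$$\tau(W)K(\rho(W))\ge\frac{\kappa A_2\,m\,|E_a(W)|}{4C_{\min}}\ge\frac{\kappa A_2\,m(m-1)}{4C_{\min}}. \tag{7}$$

*On this underlay, if $\hat\sigma=0$, $m\ge16$, and $T\ge64m$, then (2) forces $|E_a(W)|\le\frac45T$.*

Thus the quadratic order in Theorem III.4 is optimal over $\mathcal P$ in the worst case. Moreover, any proof of (2) for unmodified FMMD would have to show that, in the stated range, at least a fifth of the iterations activate no new link. The restriction to a star makes such reuse automatic.

| Algorithm | Range in which (2) is proved exactly | Loss elsewhere | Time at $T_0$ |
|---|---|---|---|
| FMMD-S | all $T>\frac{16}3m-2$ | none | $O(m^2)$ |
| FMMD-W, ties as in Theorem III.5 | $T+2\le\frac{16m(m+1)}{m+3}$ | $15/8$ | $O(m^2)$ |
| FMMD | $T\ge9mn^2\ln(T/n)$ | $18n\ln(T/n)$ | $O(m^3)$ |

*Table I. Summary of the guarantees for $T>\frac{16}3m-2$. Times are in units of $\kappa A_2/C_{\min}$.*

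## V. Conclusion

Restricted to a star, FMMD is a load-balancing rule. This gives an elementary proof of the training-time bound of [1] with no loss in its constants or range. For unmodified FMMD, the argument in [1] is invalid, and we have neither proved nor refuted (2) below the threshold of Theorem III.6. In particular, we leave open whether that algorithm achieves quadratic training time at $T=T_0$.

## Appendix

### A. Supporting Proofs

**Proof of Proposition III.1.** Every atom has trace at least $m-2$. So for $W\in\mathcal P$, the symmetric matrix $W-J$ has trace at least $m-3$. It also annihilates $\mathbf 1$, so one of its other $m-1$ eigenvalues is at least $\frac{m-3}{m-1}$. This value of $\rho$ is attained by the average of all swaps, $W^*=I-\frac2n(I-J)$. The last assertion follows from

$$\frac{m-3}{m-1}-\frac{m-3}{m}=\frac{m-3}{m(m-1)}.$$

The curvature constant is the supremum of

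$$\frac2{\gamma^2}\big(\rho(Y)-\rho(X)-\langle Y-X,\nabla\rho(X)\rangle\big),\qquad Y=(1-\gamma)X+\gamma S,$$

over $X,S\in\mathcal P$ and $\gamma\in(0,1]$, where $\nabla\rho(X)=uv^\top$ as in Algorithm 1. At $X=W^*$, every such gradient is $vv^\top$ for a unit vector $v\perp\mathbf 1$. Take $S=S^{(i,j)}$ with $v_i\ne v_j$. Testing $Y-J$ on a vector orthogonal to $\mathbf 1$ and $b_{ij}$ gives $\rho(Y)\ge\rho(X)+2\gamma/n$. Meanwhile, $\langle Y-X,vv^\top\rangle=2\gamma/n-\gamma(v_i-v_j)^2$. The displayed quantity is therefore at least $2(v_i-v_j)^2/\gamma$, which is unbounded as $\gamma\to0$. ∎

**Proof of Lemma III.2.** (a) Send each model directly over each activated link at rate $C_{\min}/|E_a|$. An activated link places at most one flow on each direction of an underlay link, so these rates are feasible.

(b) If $\rho\le\rho'$, use the monotonicity of $K$. Otherwise $1+\rho'\le1+\rho$, so $1-\rho'^2\le\theta(1-\rho^2)$. The claim then holds term by term in (1). ∎

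**Proof of Lemma III.3.** Put $L_t:=\frac{t(t+1)}2(I-W^{(t)})$. Step 3 becomes $L_t=L_{t-1}+t(I-S)$, and $I-S^{(i,j)}=b_{ij}b_{ij}^\top$.

For any $W\in\mathcal P$, the Laplacian $I-W$ has trace at most $2$. Its eigenvalues thus satisfy $\lambda_m-1\le1-\lambda_2$, so $\rho(W)=1-\lambda_2$. This gives (4).

Since $m\ge4$, the inequality $\lambda_m-1\le1-\lambda_2$ is strict unless $I-W$ has rank one and trace $2$, that is, unless $W$ is a single swap. When it is strict, the top singular pairs of $W-J$ are exactly the pairs $u=v$ with $v$ a Fiedler vector. Our convention makes the same choice for the swap $W^{(1)}$. For such a pair,

$$\langle I,vv^\top\rangle=1,\qquad\langle S^{(i,j)},vv^\top\rangle=1-(v_i-v_j)^2.$$

As $v$ is nonconstant and the allowed graph is connected, the minimizing atoms are the allowed swaps that maximize $(v_i-v_j)^2$.

Finally, a Fiedler vector of $L_1$ takes equal values at the two ends of the first link. The second link therefore differs from the first, and no later iterate is a single swap. ∎

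**Proof of Theorem III.4.** Let $L$ be the current Laplacian in Lemma III.3 and $w_j$ the weight of link $(j,m)$. For the chosen Fiedler vector $v$, put $d_j:=v_j-v_m$, so that $v^\top Lv=\sum_jw_jd_j^2$.

*Step 1: the selected link is a lightest one.* Suppose that $(j,m)$ is selected although $w_i<w_j$. Let $v'$ be $v$ with entries $i$ and $j$ exchanged. Since $d_j^2$ is maximal,

$$v'^\top Lv'-v^\top Lv=(w_i-w_j)(d_j^2-d_i^2)\le0.$$

So $v'$ is also a Fiedler vector. Row $j$ of $Lv=\lambda_2v$ and row $i$ of $Lv'=\lambda_2v'$ give

$$w_jd_j=\lambda_2v_j=w_id_j.$$

Hence $d_j=0$. By the maximality of $d_j^2$, the vector $v$ is then constant, a contradiction.

*Step 2: the weights stay balanced.* Adding at most $T$ to a lightest link preserves the property that any two weights differ by at most $T$. The $n$ final weights sum to $T(T+1)/2$, so

$$\min_jw_j\ge\frac{T(T+1)}{2n}-T.$$

*Step 3: balanced weights give a spectral gap.* Every unit vector $v\perp\mathbf 1$ satisfies $\sum_j(v_j-v_m)^2=1+mv_m^2\ge1$. Thus $\lambda_2(L_T)\ge\min_jw_j$. By (4) and $T\ge5n$,

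$$1-\rho(W)\ge\frac1n-\frac2{T+1}\ge\frac3{5n}\ge\frac15\cdot\frac3m.$$

At most $n$ links are activated, so Lemma III.2 with $\theta=5$ and $\rho'=1-3/m$ proves (5).

If $T>\frac{16}3m-2$, then $T\ge5n$ and $\frac{m-3}m<\bar\rho<1$, so (5) implies (2). At $T=T_0$ we have $1-\bar\rho^2\ge1-\bar\rho\ge\frac1{2m}$. Hence $K(\bar\rho)\le A_0+\sqrt{2m}\,A_1+2mA_2=O(mA_2)$, which gives (3). ∎

**Proof of Theorem III.5.** Suppose that the links selected before iteration $t\le n$ are $(1,m),\dots,(t-1,m)$. Then node $t$ is isolated, so the normalization of $e_t-\frac1m\mathbf 1$ is a Fiedler vector. For this vector, the link $(t,m)$ maximizes $(v_i-v_j)^2$. By Lemma III.3, the tie-breaking rule is valid.

The selected links now contain a spanning star. Its unweighted Laplacian $L_\star$ has eigenvalues $1$ and $m$ on $\mathbf 1^\perp$. So the feasible matrix $I-\frac2{m+1}L_\star$ has $\rho=\frac{m-1}{m+1}$, and the output satisfies $1-\rho(W)\ge\frac2{m+1}$.

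Since $|E_a(W)|\le T$, Lemma III.2 bounds the training time by $\theta B_T$, where

$$\theta=\max\left\{1,\ \frac{m+1}2\left(\frac3m-\frac{16}{T+2}\right)\right\}\le\frac{3(m+1)}{2m}\le\frac{15}8.$$

We have $\theta=1$ precisely when $T+2\le\frac{16m(m+1)}{m+3}$. This threshold exceeds $11m$, whereas $T_0+2\le7m$. ∎

**Proof of Theorem III.6.** While the graph is disconnected, every Fiedler vector is constant on components, so the selected link joins two components. Hence $L_n$ is the Laplacian of a spanning tree with weights $1,\dots,n$.

For $t\ge n$, regard $L_t$ as a positive definite operator on $\mathbf 1^\perp$, and let $D_t$ be its determinant. By the matrix-tree theorem, $D_t$ is $m$ times the sum, over spanning trees, of the products of their link weights. Thus $D_n=m\cdot n!\ge(n/e)^n$. Since $\operatorname{tr}L_T=T(T+1)$, the AM-GM inequality gives $D_T\le(T(T+1)/n)^n$. With $\beta:=T/n\ge5$, and using $T\ge15$,

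$$\frac{D_T}{D_n}\le\left(\frac{eT(T+1)}{n^2}\right)^n\le(3\beta^2)^n\le\beta^{3n}. \tag{8}$$

Consider an iteration $t>n$, with Fiedler vector $v$ and selected link vector $b$. This link joins a largest and a smallest entry of $v$. If $a$ is the midpoint of those entries, then

$$1=\|v\|^2\le\|v-a\mathbf 1\|^2\le\frac m4(b^\top v)^2.$$

The rank-one determinant formula and $\lambda_2(L_{t-1})\le\lambda_2(L_T)$ now give

$$\frac{D_t}{D_{t-1}}=1+t\,b^\top L_{t-1}^{-1}b\ge1+\frac{t\,(b^\top v)^2}{\lambda_2(L_{t-1})}\ge1+\frac{4t}{m\lambda_2(L_T)}.$$

Put $g:=1-\rho(W)$. At least $T/2$ iterations have $t\ge(T+1)/2>n$. By (4), each of them contributes a factor of at least $1+4/(mTg)$. The other factors are at least $1$. Comparing with (8),

$$\frac4{mTg}\le e^{6(\ln\beta)/\beta}-1\le\frac{24\ln\beta}{\beta}.$$

The last step uses $6(\ln\beta)/\beta<2$ for $\beta\ge5$, and $e^x-1\le4x$ on $[0,2]$. Rearranging gives (6).

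Finally, $|E_a(W)|\le\min\{T,mn/2\}$ and $1-\bar\rho\le3/m$. Lemma III.2 with $\theta=18n\ln\beta$ yields

$$\tau(W)K(\rho(W))\le18n\ln\beta\cdot\min\left\{1,\frac{mn}{2T}\right\}B_T,$$

which proves the remaining assertions. ∎

**Proof of Proposition IV.1.** Take two routers $p,q$, joined to each other and to every agent, with all capacities equal to $C_{\min}$. For $i<j$, route the overlay link $(i,j)$ along $i,p,q,j$.

A multicast tree with $r$ destinations has at least $r$ overlay links. So at least $2|E_a(W)|$ flows cross $(p,q)$, and at least half of them cross in the same direction. Each needs rate at least $\kappa/\tau(W)$. Therefore $\tau(W)\ge\kappa|E_a(W)|/C_{\min}$.

By Proposition III.1, $1-\rho(W)^2\le\frac{4(m-2)}{(m-1)^2}<\frac4m$, so $K(\rho(W))\ge mA_2/4$. Also, $\rho(W)<1$ requires the activated graph to be connected, so $|E_a(W)|\ge m-1$. This proves (7).

If $m\ge16$ and $T\ge64m$, then $1-\bar\rho\ge\frac{11}{4m}$, and hence

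$$1-\bar\rho^2\ge\frac{11}{4m}\left(2-\frac{11}{4m}\right)\ge\frac5m.$$

For $\hat\sigma=0$ this gives $B_T\le\kappa A_2mT/(5C_{\min})$. Together with (7), inequality (2) then implies $|E_a(W)|\le\frac45T$. ∎
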